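# Sharp Convergence Rates for Iterative Lipschitz Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IterLex algorithm approximates the Lex-Minimizer of a partially labeled graph by repeated local averaging. Shi proved that it converges and asked how fast. Amir, Nazarov and Peres later gave a bound of $O(n^2\log(n/\epsilon))$ sweeps for uniformly weighted graphs. This paper determines the worst-case number of iterations on weighted graphs, up to absolute constants, jointly in the number of vertices, the ratio of edge lengths, the distance $\rho$ to the labeled vertices, and the accuracy $\epsilon$. In particular, $O(\rho^2/\epsilon^2)$ iterations suffice regardless of the size of the graph. For uniform weights we find the exact worst-case error at every step. We also give computable error bounds, and show that the one version of IterLex not covered by Shi's theorem can fail to converge.

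**Contents.** 1. Introduction · 2. Properties of the Lex-Minimizer · 3. The Iterative Algorithms · 4. Related Work · 5. Rate of IterLex (in Terms of Size) · 6. Rate of IterLex (in Terms of Distance to the Terminals) · 7. Lower Bounds · 8. Error Bounds · 9. Future Directions

## 1. Introduction

Let $G=(V,E,\ell)$ be a finite connected undirected graph with positive edge lengths. Loops are allowed. Real values are prescribed on a nonempty set $T\subsetneq V$ of *terminals*, and we write $U=V-T$. An *assignment* is a function $V\to\mathbb R$, and $\|\cdot\|$ denotes the maximum norm.

**The Lex-Minimizer.** Given an assignment $f$ with the prescribed terminal values, list the numbers $|f(x)-f(y)|/\ell(x,y)$, $(x,y)\in E$, in decreasing order. Exactly one assignment makes this list lexicographically smallest [KRSS15]. It is the *Lex-Minimizer* $v^*$.

**IterLex.** Start from an assignment $v_0$ with the prescribed terminal values. To form $v_{t+1}$, each $x\in U$ finds the path $y\to x\to z$ whose endpoints give the steepest slope under $v_t$, and interpolates linearly between them. With uniform weights, this averages the largest and smallest neighboring values.

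The main theorem of [Shi15] says that $v_t\to v^*$ when $v_0$ equals the least terminal value throughout $U$. Bounds on the rate and upper bounds on the error are posed there as open problems. The best rate we know of is that of [ANP25], which treats uniform weights only.

**Results.** Rescaling all lengths changes neither $v^*$ nor the iteration, so throughout we assume
$$|U|\le n,\qquad 1\le \ell\le\kappa,\qquad \operatorname{dist}_\ell(x,T)\le\rho\quad\text{for all }x\in V .$$
We may always take $1\le\rho\le\kappa n$. Let $\tau(n,\kappa,\rho,\epsilon)$ be the least $t$ such that $\|v_t-v^*\|\le\epsilon$ for every such $(G,T)$ and every $v_0:V\to[0,1]$.

**Theorem 1.1** (Iteration complexity of IterLex). *For $n\ge100$, $\kappa\ge1$, $1\le\rho\le\kappa n$ and $0<\epsilon\le1/100$,*
$$
\tau(n,\kappa,\rho,\epsilon)\asymp
\begin{cases}
\rho^2/\epsilon^2 & \text{if } \rho/\epsilon\le n,\\[2pt]
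n\rho/\epsilon & \text{if } n\le\rho/\epsilon\le\kappa n,\\[2pt]
\kappa n^2\left(1+\log\dfrac{\rho}{\kappa n\epsilon}\right) & \text{if } \rho/\epsilon\ge\kappa n,
\end{cases}
$$
*with absolute implied constants. The lower bounds hold on trees of maximum degree three, with the initial assignment of [Shi15].*

For example, take a $d$-dimensional grid of side $m$ with any nonempty set of terminals. The theorem gives $O(d^2m^2/\epsilon^2)$ iterations, whereas the bound of [ANP25] is of order $m^{2d}\log(m^d/\epsilon)$ when most vertices are unlabeled.

For uniform weights and a given number of non-terminals, the worst case can be found exactly. Let $q_n(t)$ be the probability that simple random walk on $\mathbb Z$, started at $1$, stays in $\{1-n,\dots,n\}$ through time $t$.

**Theorem 1.2** (The path is slowest). *On a uniformly weighted graph with $n$ non-terminals, for every $v_0$ and every $t\ge 0$,*
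$$\|v_t-v^*\|\le q_n(t)\,\|v_0-v^*\|\le\frac\pi2\left(\cos\frac{\pi}{2n+1}\right)^t\|v_0-v^*\| .$$
*The factor $q_n(t)$ is attained, for all $t$ at once, by a path with a terminal at one end and a loop at the other. Without the loop, the path attains a factor of at least $q_{n-1}(t)$ for $n\ge2$.*

The upper bounds in both theorems also hold when vertices are updated one at a time in any order. In that case $t$ counts rounds in which every non-terminal is updated.

Section 2 proves two structural lemmas about $v^*$. Section 3 describes the algorithms and gives the counterexample for the other version of IterLex, and Section 4 reviews earlier work. Sections 5–7 prove the two theorems. Section 8 bounds the error by the size of one update.

## 2. Properties of the Lex-Minimizer

### 2.1. Balanced Slopes

**Definition 2.1** (Slopes and defect). For an assignment $f$ and $x\in U$, put
$$S^+f(x)=\max_{y\sim x}\frac{f(y)-f(x)}{\ell(x,y)},\qquad S^-f(x)=\max_{z\sim x}\frac{f(x)-f(z)}{\ell(x,z)},\qquad Df=S^-f-S^+f .$$

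**Theorem 2.2** ([KRSS15, Theorem 3.10]). *The Lex-Minimizer is the unique extension of the terminal values that satisfies $Dv^*=0$ on $U$.*

Since $S^+f+S^-f\ge0$, the common value $s(x)=S^\pm v^*(x)$ is nonnegative. A loop contributes slope $0$, so loops do not affect the equation. For $x\in U$ we have
$$|v^*(y)-v^*(x)|\le s(x)\,\ell(x,y)\quad\text{for all }y\sim x,\tag{1}$$
$$\text{if $z$ attains $S^-v^*(x)$, then $z\in T$ or $s(z)\ge s(x)$.}\tag{2}$$
Statement (2) follows from (1) at $z$. If the terminal values lie in $[0,1]$, then so do all values of $v^*$, because truncating to $[0,1]$ increases no absolute slope.

### 2.2. Defects Across a Cut

If the error of an assignment drops along every edge leaving a set, then the set must contain a comparable amount of defect.

**Lemma 2.3** (Cut lemma). *Let $f$ be an assignment, $e=f-v^*$, $\emptyset\ne A\subseteq U$ and $\nu\ge0$. Suppose that $e(a)-e(b)\ge\nu\,\ell(a,b)$ for every edge with $a\in A$ and $b\notin A$. Then $A$ contains a simple path $x_0,\dots,x_j$, with $j\ge0$, such that $\sum_{i=0}^jDf(x_i)\ge\nu$.*

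*Proof.* Let $\beta=\max_A s$. We first find an edge with $a\in A$, $b\notin A$ and
$$v^*(a)-v^*(b)=\beta\,\ell(a,b).$$
If $\beta=0$, any edge leaving $A$ will do, by (1). If $\beta>0$, choose $a\in A$ with $s(a)=\beta$ and with $v^*(a)$ as small as possible. Let $b$ attain $S^-v^*(a)$. If $b$ were in $A$, then (2) would give $s(b)=\beta$, although $v^*(b)<v^*(a)$. So $b\notin A$. In both cases the hypothesis gives $S^-f(a)\ge\beta+\nu$.

Put $x_0=a$. As long as $S^+f(x_i)>\beta$, let $x_{i+1}$ be a neighbor attaining $S^+f(x_i)$. This neighbor lies in $A$, because any neighbor $y\notin A$ satisfies
$$f(y)-f(x_i)\le v^*(y)-v^*(x_i)\le\beta\,\ell(x_i,y).$$
The values $f(x_i)$ increase strictly. Hence the path is simple, and it ends at some $x_j$ with $S^+f(x_j)\le\beta$. Since $S^-f(x_{i+1})\ge S^+f(x_i)$,
$$\sum_{i=0}^jDf(x_i)\ge S^-f(x_0)-S^+f(x_j)\ge\nu.\qquad\square$$

### 2.3. Removing Small Slopes

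The next lemma is a weighted graph version of the patching construction of [CGW07]; see Section 4.2.

**Lemma 2.4** (Patching). *For every $\delta>0$ there is an assignment $g$ such that $v^*\le g\le v^*+2\delta\rho$ on $V$ and $S^-g\ge\max\{\delta,S^+g\}$ on $U$.*

*Proof.* Let $W=T\cup\{x\in U:s(x)\ge\delta\}$, and put $g=v^*$ on $W$. For $x\notin W$, let $g(x)$ be the minimum of $v^*(w)+\delta\,\ell(\Gamma)$ over walks $\Gamma$ from $x$ that stop at their first vertex $w\in W$. Here $\ell(\Gamma)$ is the length of the walk.

Each edge of such a walk has an endpoint outside $W$. So (1) gives $|v^*(w)-v^*(x)|\le\delta\,\ell(\Gamma)$, and therefore $g\ge v^*$. Taking for $\Gamma$ an initial part of a shortest path to $T$ gives $g\le v^*+2\delta\rho$. Splitting off the first edge of a walk gives
$$g(x)=\min_{y\sim x}\big(g(y)+\delta\,\ell(x,y)\big)\qquad(x\notin W).\tag{3}$$

Let $x\in U$ and $y\sim x$. If $y\notin W$, then (3) at $y$ gives $g(y)-g(x)\le\delta\,\ell(x,y)$. If $y\in W$, then $g(y)-g(x)\le v^*(y)-v^*(x)\le s(x)\ell(x,y)$. Thus $S^+g(x)\le\max\{\delta,s(x)\}$.

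It remains to check that $S^-g(x)\ge\max\{\delta,s(x)\}$. For $x\notin W$ this follows from (3). For $x\in W$, a neighbor attaining $S^-v^*(x)$ lies in $W$ by (2), so $S^-g(x)\ge s(x)\ge\delta$. $\square$

## 3. The Iterative Algorithms

For neighbors $y,z$ of $x$, possibly equal, put
$$w_f(y,z)=\frac{\ell(x,y)f(z)+\ell(x,z)f(y)}{\ell(x,y)+\ell(x,z)} .$$
Both weighted algorithms of [Shi15] replace $f(x)$ by $w_f(y,z)$, simultaneously at all $x\in U$. They differ in the choice of $y$ and $z$.

- **Version 1** (Algorithm 2 there) takes $y$ attaining $S^+f(x)$ and $z$ attaining $S^-f(x)$.
- **Version 2** (Algorithm 3 there) takes a pair maximizing $(f(y)-f(z))/(\ell(x,y)+\ell(x,z))$.

The two agree for uniform weights. Shi's theorem concerns Version 2, which is what we call IterLex. We write $F$ for its update function, with $Ff=f$ on $T$, so that $v_t=F^tv_0$.

### 3.1. The Update Function

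**Lemma 3.1** (Basic properties). *Let $f$ be an assignment and $x\in U$.*

*(a) $Ff(x)$ is the unique zero of the strictly increasing function*
$$\varphi_{f,x}(u)=\max_{z\sim x}\frac{u-f(z)}{\ell(x,z)}-\max_{y\sim x}\frac{f(y)-u}{\ell(x,y)} .$$

*(b) $F$ is monotone, $F(-f)=-Ff$, and $F(f+c)=Ff+c$ for constants $c$. Hence $F$ is nonexpansive in $\|\cdot\|$.*

*(c) $Df(x)$ and $f(x)-Ff(x)$ have the same sign, and $|Df(x)|\le2|f(x)-Ff(x)|$. In particular $Fv^*=v^*$.*

*Proof.* The function $\varphi_{f,x}$ is a continuous increasing bijection of $\mathbb R$. At its zero $u$, let $\sigma$ be the common value of the two maxima. Then $f(y)\le u+\sigma\ell(x,y)$ and $f(z)\ge u-\sigma\ell(x,z)$ for all neighbors, and each inequality is an equality for some neighbor. The pairs that Version 2 may select are those with equality in both, and for them $w_f(y,z)=u$. This proves (a).

Part (b) follows from (a); for monotonicity, note that raising $f$ lowers $\varphi_{f,x}$. For (c), observe that $\varphi_{f,x}(f(x))=Df(x)$, and that $\varphi_{f,x}$ is $2$-Lipschitz because $\ell\ge1$. $\square$

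A *round* is a finite sequence of single-vertex updates $f(x)\leftarrow Ff(x)$ in which every $x\in U$ occurs.

**Lemma 3.2** (Envelopes). *Let $\omega=\|v_0-v^*\|$ and $f_t^\pm=F^t(v^*\pm\omega\mathbf 1_U)$. Then $v^*\le f^+_{t+1}\le f_t^+$ and $f_t^-\le v_t\le f_t^+$. The assignment obtained from $v_0$ by any $t$ rounds also lies between $f_t^-$ and $f_t^+$.*

*Proof.* On $U$ we have $Ff_0^+\le F(v^*+\omega)=f_0^+$. The first two claims now follow by monotonicity and induction.

Suppose an assignment is at most $f_t^+$. An update at $x$ produces a value at most $f^+_{t+1}(x)\le f_t^+(x)$. So the assignment stays below $f_t^+$ during a round, and is below $f^+_{t+1}$ when the round ends. The lower bound is symmetric. $\square$

Applying Theorems 5.2 and 6.3 below to $f_0^\pm$ therefore gives the same upper bounds for rounds.

### 3.2. Version 1 Can Cycle

**Proposition 3.3.** *There is a tree with two non-terminals on which Version 1, started from the value $0$, meets no ties and does not converge.*

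*Proof.* Join non-terminals $a$ and $b$ by an edge of length $1$. Using edges of length $3$, join $a$ to terminals with values $3$ and $-1$, and join $b$ to terminals with values $1$ and $-3$. The table lists the slopes $(f(y)-f(x))/\ell(x,y)$ towards the higher terminal, the lower terminal, and the other non-terminal.

| $(f(a),f(b))$ | slopes at $a$ | slopes at $b$ | next values |
|---|---|---|---|
| $(0,0)$ | $1,\ -\frac13,\ 0$ | $\frac13,\ -1,\ 0$ | $(1,-1)$ |
| $(1,-1)$ | $\frac23,\ -\frac23,\ -2$ | $\frac23,\ -\frac23,\ 2$ | $(0,0)$ |

The iteration has period two, while the Lex-Minimizer is $(3/7,-3/7)$. $\square$

Starting from the least terminal value does not guarantee convergence either. If the one tie is resolved in favor of the terminal, then $(-3,-3)\mapsto(-3/2,-1)\mapsto(1,-1)$.

## 4. Related Work

### 4.1. Convergence Results

Convergence of max-min averaging goes back to Lazarus et al. [LLP+99], and Shi [Shi15] proved it for the weighted update $F$. Bačák et al. [BHNS19] proved convergence of a damped iteration on weighted graphs. Flores, Calder and Lerman [FCL22] obtained a linear rate for a modified equation.

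The closest work is that of Amir, Nazarov and Peres [ANP25]. For uniform weights, their Proposition 1.8 shows that $1+2n^2\log(n/\epsilon)$ round-robin sweeps suffice, and they show that a path requires order $n^2$ sweeps. The factor $\log n$ can be removed by restarting their argument. Theorem 1.2 goes further by identifying the exact worst case of the simultaneous iteration.

Without terminals, [ANP25] proves consensus in $O(\operatorname{diam}(G)^2\log(1/\epsilon))$ sweeps; see also [Gan26]. The first case of Theorem 1.1 gives a size-independent bound with terminals, and shows that its dependence on $1/\epsilon$ must be quadratic. Gan, Peres and Zuo [GPZ25] treat the $p$-harmonic boundary problem for finite $p$. We know of no earlier polynomial rate for $F$ with general lengths.

### 4.2. Sources of the Techniques

Summing defects along a greedy path, as in Lemma 2.3, is the idea behind [ANP25, Lemma 3.3]. Here it is applied to an arbitrary cut. This makes possible a comparison of rearrangements in the spirit of Talenti [Tal76].

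Approximation by supersolutions whose slope is bounded below, followed by a concave change of variable, originates in Jensen's uniqueness proof [Jen93]. It was developed through patching in [CGW07], through backtracking strategies for tug-of-war in [PSSW09], and for finite differences in [AS12]. Section 6 adapts this method. Fitting the concave function to the values actually taken, and restarting at each scale, is what produces the sharp rates. A cube-root stability estimate like that of Theorem 8.2(b) is known in Euclidean domains [AS12, Remark 6.6].

## 5. Rate of IterLex (in Terms of Size)

In this section $n=|U|$. We track the sum of the $k$ largest errors, for every $k$. Although $F$ is nonlinear, these sums satisfy a linear system of inequalities.

### 5.1. Concentration of the Error

For $e\ge0$ vanishing on $T$, write $e(A)=\sum_{x\in A}e(x)$ and
$$M_k(e)=\max\{e(A):A\subseteq V,\ |A|\le k\}.$$
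Then $M_0=0$, $M_1(e)=\|e\|$ and $M_{n+1}=M_n$. For $k\le n$ the maximum is attained by a $k$-element subset of $U$.

**Lemma 5.1** (One step). *Suppose $v^*\le Ff\le f$, with $f=v^*$ on $T$, and let $e=f-v^*$. For $1\le k\le n$,*
$$M_k(Ff-v^*)\le\Big(1-\frac1\kappa\Big)M_k(e)+\frac{M_{k-1}(e)+M_{k+1}(e)}{2\kappa}.$$

*Proof.* Let $A\subseteq U$ have $k$ elements. Let $a$ minimize $e$ on $A$, and let $b$ maximize $e$ on $V-A$. We claim that
$$\sum_{x\in A}\big(f(x)-Ff(x)\big)\ge\frac{e(a)-e(b)}{2\kappa}.$$
If $e(a)\le e(b)$, this holds because every summand is nonnegative. Otherwise Lemma 2.3 applies with $\nu=(e(a)-e(b))/\kappa$. The claim then follows from $f-Ff\ge Df/2\ge0$, which is Lemma 3.1(c).

Consequently
$$(Ff-v^*)(A)\le e(A)-\frac{e(a)-e(b)}{2\kappa}=\Big(1-\frac1\kappa\Big)e(A)+\frac{e(A-\{a\})+e(A\cup\{b\})}{2\kappa}.$$
Now maximize over $A$. $\square$

### 5.2. Comparison with a Path

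Consider the walk on $\mathbb Z$ that moves in each direction with probability $1/(2\kappa)$ and otherwise stays put. Let $p_t(i)$ be the probability that, started at $i$, it remains in $\{1-n,\dots,n\}$ through time $t$. Put
$$\theta=\frac{\pi}{2n+1},\qquad\lambda=1-\frac{1-\cos\theta}{\kappa}.$$

**Theorem 5.2** (Exponential rate). *For every $v_0$ and $t\ge0$, we have $\|v_t-v^*\|\le p_t(1)\|v_0-v^*\|$, and*
$$p_t(1)\le\frac\pi2\lambda^t\le\frac\pi2\exp\Big(-\frac{t}{2\kappa n^2}\Big).$$

*Proof.* Define a linear map $J$ on $\mathbb R^n$ by
$$(JB)(k)=\Big(1-\frac1\kappa\Big)B(k)+\frac{B(k-1)+B(k+1)}{2\kappa},$$
with the conventions $B(0)=0$ and $B(n+1)=B(n)$. Its coefficients are nonnegative, so it preserves order.

Put $B_t(k)=\sum_{i=1}^kp_t(i)$, so that $B_0(k)=k$. We have $p_t(n+1)=0$, and $p_t(0)=p_t(1)$ by symmetry. Summing the first-step recursion for $p_{t+1}(i)$ over $1\le i\le k$ therefore gives $B_{t+1}=JB_t$.

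In the notation of Lemma 3.2, $M_k(f_0^+-v^*)=\omega B_0(k)$. Lemma 5.1 and induction give $M_k(f_t^+-v^*)\le\omega B_t(k)$. Taking $k=1$ yields $v_t-v^*\le\omega p_t(1)$. Negating all values gives the same bound for $v^*-v_t$.

Since $\sin((n+1)\theta)=\sin(n\theta)$, the vector $(\sin k\theta)_k$ is an eigenvector of $J$ with eigenvalue $\lambda$. As $k\theta\le\pi/2$, we have $B_0(k)\le\frac{\pi}{2\theta}\sin k\theta$. Hence
$$p_t(1)=B_t(1)\le\frac{\pi\sin\theta}{2\theta}\lambda^t\le\frac\pi2\lambda^t .$$
Finally, $\sin r\ge3r/\pi$ on $[0,\pi/6]$, so $1-\cos\theta=2\sin^2(\theta/2)\ge\frac{9}{2(2n+1)^2}\ge\frac1{2n^2}$. $\square$

*Proof of Theorem 1.2.* For $\kappa=1$ we have $p_t(1)=q_n(t)$, which gives the upper bounds.

Take the path $1,\dots,n+1$, with a loop at $1$ and with $n+1$ a terminal of value $0$. Start from $v_0=\mathbf 1_U$. Then $v^*=0$, and each non-terminal averages its two neighbors. So $v_t(i)=p_t(i)$, and the bound is attained.

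Without the loop, vertex $1$ copies vertex $2$. Then $v_t(1)$ is the probability that simple random walk from $1$ stays in $\{2-n,\dots,n\}$ through time $t$. This is at least $q_{n-1}(t)$. $\square$

## 6. Rate of IterLex (in Terms of Distance to the Terminals)

In this section the terminal values lie in $[0,1]$. We bend the assignment $g$ of Lemma 2.4 into an upper barrier that $F$ pushes down at a definite speed.

### 6.1. A Concave Barrier

**Lemma 6.1** (Gain from concavity). *Let $g$ be as in Lemma 2.4, and let $\Phi:\mathbb R\to\mathbb R$ be concave and increasing. For $x\in U$ and $r=g(x)$,*
$$D(\Phi\circ g)(x)\ge2\Phi(r)-\Phi(r-\delta)-\Phi(r+\delta).$$

*Proof.* Let $\sigma=S^-g(x)\ge\delta$, attained at $z$. Every neighbor $y$ satisfies $g(y)\le r+\sigma\ell(x,y)$. Every edge satisfies $\sigma\ell\ge\delta$, so concavity gives
$$S^-(\Phi\circ g)(x)\ge\frac{\Phi(r)-\Phi(r-\sigma\ell(x,z))}{\ell(x,z)}\ge\frac\sigma\delta\big(\Phi(r)-\Phi(r-\delta)\big),$$
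$$S^+(\Phi\circ g)(x)\le\max_{y\sim x}\frac{\Phi(r+\sigma\ell(x,y))-\Phi(r)}{\ell(x,y)}\le\frac\sigma\delta\big(\Phi(r+\delta)-\Phi(r)\big).$$
Subtract, and use $\sigma/\delta\ge1$ and $2\Phi(r)-\Phi(r-\delta)-\Phi(r+\delta)\ge0$. $\square$

**Lemma 6.2** (Decay up to a small error). *Let $0<\delta\le1/(8\rho)$ and $N=\min\{n,2/\delta\}$. Then*
$$\|v_t-v^*\|\le2\delta\rho+2\|v_0-v^*\|\exp\Big(-\frac{\delta t}{16N}\Big).$$

*Proof.* Take $g$ from Lemma 2.4, so that $0\le g\le5/4$. Round each value $g(x)$, $x\in U$, to a nearest multiple of $\delta$. Let $Q\subset[0,\infty)$ be the set of results. Then $|Q|\le n$ and $|Q|\le\frac5{4\delta}+\frac32\le\frac2\delta$, so $|Q|\le N$. Define
$$\psi(r)=1+\frac1{2|Q|}\sum_{q\in Q}\min\{r,q\},\qquad b_\eta=g+\eta\,\psi\circ g\quad(\eta\ge0).$$
The function $\psi$ is concave and nondecreasing, and $1\le\psi\circ g\le2$. Moreover,
$$2\min\{r,q\}-\min\{r-\delta,q\}-\min\{r+\delta,q\}=\max\{\delta-|r-q|,0\}.$$
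If $r=g(x)$ with $x\in U$, this is at least $\delta/2$ for some $q\in Q$. Lemma 6.1 with $\Phi(r)=r+\eta\psi(r)$ therefore gives $Db_\eta\ge\eta\delta/(4N)$ on $U$.

Put $\gamma=\delta/(16N)$. By Lemma 3.1(c) and $\psi\circ g\le 2$,
$$Fb_\eta\le b_\eta-\frac{\eta\delta}{8N}\le b_{(1-\gamma)\eta}\quad\text{on }U.$$
On $T$ we have $v_t=v^*\le b_\eta$ for all $t$ and $\eta$. Also $v_0\le b_\omega$, where $\omega=\|v_0-v^*\|$. Monotonicity and induction give
$$v_t\le b_{(1-\gamma)^t\omega}\le v^*+2\delta\rho+2\omega e^{-\gamma t}.$$
The same argument applied to $1-v_t$ and $1-v^*$ gives the bound from below. $\square$

### 6.2. Proof of the Upper Bound

Put
$$L=\min\{\rho/\epsilon,\ \kappa n\},\qquad Z=\frac{\rho}{\epsilon L}\ge1.\tag{4}$$
In each of its three cases, the expression in Theorem 1.1 equals $L\min\{n,L\}(1+\log Z)$.

**Theorem 6.3** (Upper bound). *Let $0<\epsilon\le1$ and $\|v_0-v^*\|\le1$. Then $\|v_t-v^*\|\le\epsilon$ for all $t\ge C\,L\min\{n,L\}(1+\log Z)$, where $C$ is an absolute constant.*

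*Proof.* The error never increases, by Lemma 3.1. Suppose it is currently at most $\omega\in(0,1]$. Restart from the current assignment and apply Lemma 6.2 with $\delta=\omega/(8\rho)$. The error is at most $\omega/4+\omega/4=\omega/2$ after a further
$$\Big\lceil\frac{16N\log8}{\delta}\Big\rceil=O\Big(\frac\rho\omega\min\Big\{n,\frac\rho\omega\Big\}\Big)\tag{5}$$
iterations.

Given $\epsilon'\in(0,1]$, sum (5) over those $\omega\in\{1,\frac12,\frac14,\dots\}$ that exceed $\epsilon'$. Their reciprocals sum to less than $2/\epsilon'$. So the error is at most $\epsilon'$ after $O\big((\rho/\epsilon')\min\{n,\rho/\epsilon'\}\big)$ iterations.

Take $\epsilon'=\rho/L=Z\epsilon$, which is at most $1$ because $\rho\le L$. This costs $O(L\min\{n,L\})$ iterations, and finishes the proof if $Z=1$. If $Z>1$, then $L=\kappa n$. By Theorem 5.2, another $\lceil2\kappa n^2\log(\pi Z/2)\rceil$ iterations reduce the error to $\epsilon$. $\square$

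## 7. Lower Bounds

The slow instances are combs. A long spine makes the iteration slow, and its teeth keep every vertex close to a terminal. Once the error is small, the teeth are less steep than the spine and no longer speed up the iteration.

### 7.1. The Comb

Fix integers $k,\Lambda$ with $2\le k\le\Lambda\le\kappa k$. Put $H=\Lambda+(k-1)/2\le3\Lambda/2$ and $\sigma=1/(2H)$.

**The spine.** This is a path whose vertices are points of $[-H,H]$, with lengths given by distance. Its *core* consists of the $k$ points $c_j=j-(k+1)/2$, $1\le j\le k$. On each side of the core come $k$ edges of length $\Lambda/k\in[1,\kappa]$. The endpoints $-H$ and $H$ are terminals with values $0$ and $1$.

**The teeth.** A *tooth* at a non-terminal spine vertex $x$ is a new path from $x$ to a new terminal of value $\sigma(x+H)$.

- If $\rho\le2\kappa$, give each non-terminal spine vertex a tooth consisting of one edge of length $\min\{\rho,\kappa\}$.
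- If $\rho>2\kappa$, choose a maximal set of non-terminal spine vertices at mutual distances greater than $\rho/2$. Give each a tooth of $\lfloor\rho/(2\kappa)\rfloor$ edges of length $\kappa$.

The result is a tree of maximum degree three with lengths in $[1,\kappa]$. Each tooth has length at least $\rho/4$, and each vertex is within distance $\rho$ of a terminal.

The spine has fewer than $3k$ non-terminals. In the first case the teeth add none. In the second case there are at most $1+4H/\rho$ teeth, and they add at most $(\rho+4H)/(2\kappa)\le\rho/(2\kappa)+3k$. Thus
$$|U|\le6k+\frac{\rho}{2\kappa}.\tag{6}$$
By Theorem 2.2, $v^*(x)=\sigma(x+H)$ on the spine, and $v^*$ is constant on each tooth.

**Lemma 7.1** (Slow decay on the comb). *If $v_0=1$ on $U$, then*
$$\|v_t-v^*\|\ge\frac{\rho}{3\rho+18\Lambda}\exp\Big(-\frac{4t}{k\Lambda}\Big).$$

*Proof.* On $[-H,H]$ define
$$\chi(r)=H-\frac1k\sum_{j=1}^k|r-c_j| .$$
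This function is concave, is $1$-Lipschitz, and vanishes at $\pm H$. Hence $0\le\chi(r)\le H-|r|$. On the core it is at least $\chi(c_1)=\chi(c_k)=\Lambda$. Extend $\chi$ linearly along each tooth, with value $0$ at the tooth's terminal. Put
$$u_\eta=v^*+\eta\chi,\qquad\eta_0=\frac{\sigma\rho}{\rho+4H},\qquad\gamma=\frac2{k\Lambda}\le\frac12 .$$
We claim that
$$Fu_\eta\ge u_{(1-\gamma)\eta}\qquad(0\le\eta\le\eta_0).\tag{7}$$

Write $u=u_\eta$. At terminals and at interior vertices of teeth we have $Fu=u$, so (7) holds there.

Let $x$ be a non-terminal spine vertex, with spine neighbors $z<x<y$. Let $\sigma'$ be the slope of the chord of $u$ over $[z,y]$, and let $w=w_u(y,z)$ be the value of this chord at $x$. Concavity gives $w\le u(x)$. Since $\eta\le\eta_0$, we also have $\sigma'\ge\sigma-\eta\ge4H\eta/\rho$. If $x$ has a neighbor $z'$ on a tooth, then
$$\frac{w-u(z')}{\ell(x,z')}\le\frac{u(x)-u(z')}{\ell(x,z')}\le\frac{\eta H}{\rho/4}\le\sigma'.$$
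So the first maximum in $\varphi_{u,x}(w)$ equals $\sigma'$, and the second is at least $\sigma'$. By Lemma 3.1(a), $Fu(x)\ge w$.

If $x$ is outside the core, then $u$ is linear on $[z,y]$ and $w=u(x)$. If $x$ is in the core, the slope of $u$ drops by $2\eta/k$ at $x$, and at least one of the two spine edges at $x$ has length $1$. Hence
$$u(x)-w=\frac{2\eta}{k}\cdot\frac{\ell(x,y)\ell(x,z)}{\ell(x,y)+\ell(x,z)}\le\frac{2\eta}k\le\gamma\eta\chi(x).$$
This proves (7).

On the spine, $u_{\eta_0}(x)\le\sigma(x+H)+\sigma(H-x)=1$, and $u_{\eta_0}$ decreases along each tooth. So $v_0\ge u_{\eta_0}$. By (7) and monotonicity, $v_t\ge u_{(1-\gamma)^t\eta_0}$. The error at a core vertex is therefore at least $\eta_0\Lambda(1-\gamma)^t$. Finally, $\eta_0\Lambda\ge\rho/(3\rho+18\Lambda)$ and $1-\gamma\ge e^{-2\gamma}$. $\square$

### 7.2. Proof of Theorem 1.1

The upper bound is Theorem 6.3. For the lower bound, take $L$ and $Z$ from (4). The hypotheses give $L\ge100$ and $\epsilon Z=\rho/L\le1$. Choose
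$$\Lambda=\lfloor L/50\rfloor,\qquad k=\min\{\Lambda,\lfloor n/12\rfloor\}.$$
Then $k\ge2$, $\Lambda\ge L/100$ and $k\ge\min\{n,L\}/100$. Also $\Lambda\le\kappa k$, because $\Lambda\le\kappa n/50\le\kappa\lfloor n/12\rfloor$. By (6) and $\rho\le\kappa n$, the comb has at most $n$ non-terminals.

Let $\alpha=\rho/(3\rho+18\Lambda)$. Then
$$\frac\epsilon\alpha\le3\epsilon+\frac{18}{50Z}\le\min\Big\{\frac12,\frac4Z\Big\}.$$
By Lemma 7.1, the error can be at most $\epsilon$ only when
$$t\ge\frac{k\Lambda}4\log\max\Big\{2,\frac Z4\Big\}\ge c\,L\min\{n,L\}(1+\log Z),$$
where $c>0$ is absolute. Replacing every value $r$ by $1-r$ gives the same bound with $v_0$ equal to the least terminal value on $U$. $\square$

## 8. Error Bounds

The preceding tools also give stopping rules, as requested in [Shi15, Section 7.2]. Let $P$ be the largest number of vertices on a simple path contained in $U$. Let $R$ be the largest length of a simple path that ends in $T$ and otherwise lies in $U$. Then $P\le n$ and $R\le\kappa P$.

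**Lemma 8.1** (From defect to error). *If $f=v^*$ on $T$ and $Df\le\mu$ on $U$, where $\mu\ge0$, then $f-v^*\le\mu PR$.*

*Proof.* Let $e=f-v^*$, and fix $x\in U$ and $\nu>\mu P$. Call a step from $a$ to a neighbor $b$ *admissible* if $e(a)-e(b)<\nu\ell(a,b)$. Let $A$ consist of $x$ and the vertices reachable from it by admissible steps.

If $A\subseteq U$, Lemma 2.3 gives a simple path in $U$ whose defects sum to at least $\nu>\mu P$. This is impossible. So some simple admissible path leads from $x$ to $T$. Stop it at its first terminal and sum along it to get $e(x)\le\nu R$. Now let $\nu\downarrow\mu P$. $\square$

**Theorem 8.2** (Error bounds). *Let $v$ have the prescribed terminal values, and let $\zeta=\|Fv-v\|$.*

*(a) $\|v-v^*\|\le2PR\,\zeta\le2\kappa n^2\zeta$.*

*(b) If $0\le v\le1$, then $\|v-v^*\|\le C\min\{(\rho^2\zeta)^{1/3},(n\rho\zeta)^{1/2}\}$ for an absolute constant $C$.*

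*(c) Every $\lceil4PR\rceil$ iterations of IterLex at least halve the error.*

*Proof.* (a) By Lemma 3.1(c), $|Dv|\le2\zeta$. Apply Lemma 8.1, and apply it again after negating all values.

(b) Let $\omega=\|v-v^*\|$, which we may assume positive, and let $t$ be the number in (5). Then $\|F^tv-v^*\|\le\omega/2$, while nonexpansiveness gives $\|F^tv-v\|\le t\zeta$. So $\omega\le2t\zeta$, which rearranges to the claim.

(c) Let $\omega=\|v_0-v^*\|$, fix $t\ge1$, and put $\mu=\omega/t$. Define $u_0=v^*$ and $u_{j+1}=Fu_j+\mu\mathbf 1_U$. Since $u_1\ge u_0$, monotonicity makes this sequence nondecreasing. Thus $u_j-Fu_j\le\mu$, and so $Du_j\le2\mu$. Lemma 8.1 gives $u_t\le v^*+2\mu PR$.

By induction, $v_j\le u_j+\omega-j\mu$ for $0\le j\le t$. On $U$ the inductive step is Lemma 3.1(b), and on $T$ the inequality holds because $\omega-j\mu\ge0$. Hence $v_t-v^*\le2PR\,\omega/t$. The same bound holds for $v^*-v_t$ by symmetry. Take $t=\lceil4PR\rceil$. $\square$

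By (c), $O(P^2\log(2/\epsilon))$ iterations suffice on a uniformly weighted graph with values in $[0,1]$. On a uniformly weighted tree this is $O(\operatorname{diam}(G)^2\log(2/\epsilon))$, whatever the degrees and the terminals.

## 9. Future Directions

**Long paths.** By Theorem 8.2(c), the exponential rate $1/(\kappa n^2)$ can be replaced by $1/(\kappa P^2)$, up to a constant. We do not know whether $P$ can also replace $n$ in the middle bound $n\rho/\epsilon$ of Theorem 1.1.

**Exact constants.** For uniformly weighted graphs without loops, Theorem 1.2 places the worst error factor between $q_{n-1}(t)$ and $q_n(t)$. We expect the path without its loop to be exactly extremal in that class.

## References

[ANP25] G. Amir, F. Nazarov, and Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.

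[AS12] S. N. Armstrong and C. K. Smart. A finite difference approach to the infinity Laplace equation and tug-of-war games. *Trans. Amer. Math. Soc.*, 364:595–636, 2012. arXiv:0906.2871.

[BHNS19] M. Bačák, J. Hertrich, S. Neumayer, and G. Steidl. Minimal Lipschitz and $\infty$-harmonic extensions of vector-valued functions on finite graphs. arXiv:1903.04873, 2019.

[CGW07] M. G. Crandall, G. Gunnarsson, and P. Wang. Uniqueness of $\infty$-harmonic functions and the eikonal equation. *Comm. Partial Differential Equations*, 32:1587–1615, 2007.

[FCL22] M. Flores, J. Calder, and G. Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. *Appl. Comput. Harmon. Anal.*, 60:77–122, 2022.

[Gan26] C. Gan. Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856, 2026.

[GPZ25] C. Gan, Y. Peres, and J. Zuo. Sharp polynomial convergence rates for $\ell^p$-relaxation on graphs with boundary. arXiv:2512.05424, 2025.

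[Jen93] R. Jensen. Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient. *Arch. Rational Mech. Anal.*, 123:51–74, 1993.

[KRSS15] R. Kyng, A. Rao, S. Sachdeva, and D. A. Spielman. Algorithms for Lipschitz learning on graphs. arXiv:1505.00290, 2015.

[LLP+99] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, and D. H. Ullman. Combinatorial games under auction play. *Games Econom. Behav.*, 27:229–264, 1999.

[PSSW09] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson. Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.*, 22:167–210, 2009.

[Shi15] X. Shi. Iterative algorithms for Lipschitz learning on graphs. Senior thesis (CPSC 490), 2015.

[Tal76] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 3:697–718, 1976.
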